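# SECOND-ORDER A POSTERIORI ERROR BOUNDS FOR REDUCED BASIS SOLUTIONS OF PARAMETRIZED PARABOLIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reduced basis approximations of linear-quadratic control problems for coercive, time-invariant parabolic equations with finitely many time-dependent inputs, discretized by the backward Euler method. For every reduced space and every closed convex control constraint, we bound the control error by products of the state and adjoint residuals with two computable factors. For box constraints we also obtain a bound at each time step. Our bound is at most a constant times the product of two best approximation errors: that of the optimal state and adjoint, and that of the responses to arbitrary inputs. It is therefore of second order whenever the reduced space approximates both, whereas earlier online bounds are of first order. The constant does not depend on the reduced space, the mesh, or the horizon. It depends on the time step only through a logarithm, and only if there is a terminal cost. For each reduced space, the bound is optimal up to a constant among those that use only our two residual quantities and hold for all horizons and source terms. Its online cost is independent of the finite element dimension and nearly linear in the number of time steps.

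## INTRODUCTION

The optimal control of a diffusion process often has to be computed many times, for new coefficients, targets, or initial states. The reduced basis method makes this affordable by replacing the finite element ("truth") space with a space $Y_N$ of small dimension. One then needs an equally inexpensive bound for the distance between the reduced control $u_N^*$ and the truth control $u^*$.

Kärcher and Grepl [12] derived such bounds for parabolic problems. They start from the perturbation estimate of Tröltzsch and Volkwein [17], which requires truth solves, and replace these solves by residual norms. The resulting control bound is linear in the residuals, although the error often decays much faster. In Table 6 of [12], the mean effectivity grows from $63$ to $1.8\cdot10^5$ as the basis is enlarged.

In this paper we prove, for the same reduced solution and for closed convex control constraints,
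$$\|u^*-u_N^*\|_{\mathcal U}\le\frac1\lambda\big(\kappa^y\Delta^p+\kappa^z\Delta^y\big).$$
Here $\lambda$ is the control cost parameter, and $\Delta^y,\Delta^p$ are residual bounds for the state and the adjoint. The factors $\kappa^y,\kappa^z$ are computed online and measure how well $Y_N$ reproduces the responses to arbitrary inputs. We show the following.

1. For box constraints, a bound of the same form holds at every time step (Theorem 2.5).
2. The bound is at most a constant times a product of two best approximation errors, while the bound of [12] for unconstrained problems is at least a constant times one of them (Theorem 3.2 and the discussion after it).
3. Fix any $Y_N$. No nondecreasing function of $\Delta^y,\Delta^p$ that bounds the error for all horizons and source terms can improve on our bound by more than a constant factor. This factor depends on $\lambda$, but not on $Y_N$ or the discretization (Theorem 3.3).
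4. The factors can be made of order $\varepsilon$, for all parameters and horizons, by adding a number of basis functions that is polylogarithmic in $\varepsilon$ and the time step (Proposition 3.4). Some condition on the space is needed: if $Y_N$ is trained on optimal trajectories alone, the bound remains valid but we do not claim that the factors are small.

Work since [12] has sharpened the bounds and extended them to data assimilation [10], model predictive control [1, 3], and switched systems [13]. To our knowledge, the online control bounds obtained there remain of first order. Kartmann and Volkwein [15] give two-sided bounds which require truth solves, and remark that they see no online-efficient lower bound. Corollary 3.5 provides one, with an additive remainder of second order.

The duality argument behind our bound is classical. For elliptic control problems, dual procedures are used in [11], and compactness is exploited in the finite element analysis of [5]. Primal-dual bounds for parabolic outputs and transfer functions appear in [7, 4]. Two obstacles arise for parabolic control. First, a direct approach needs a dual problem for each input at each time step, and these problems are not time shifts of one another, as noted in [12, Section 2.4.2]. We split their residuals into a convolution and a term that depends only on the final state. Second, we need norms in which Galerkin approximation is quasi-optimal for every subspace. We use a discrete version of the anisotropic norms of Steinbach and Zank [16].

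Section 1 states the problem. Section 2 contains the error bounds and their evaluation, and Section 3 their order and optimality. We conclude in Section 4 and collect the longer proofs in Appendix A.

## 1. Optimal Control Problem

### 1.1. Preliminaries

Let $Y\subset H^1(\Omega)$ be a finite element space of dimension $\mathcal N$ with Hilbert norm $\|\cdot\|_Y$, and let $D\subset\Omega$ be measurable. We assume
$$\|v\|_{L^2(\Omega)}\le C_\Omega\|v\|_Y,\qquad\|v\|_{L^2(D)}\le C_D\|v\|_Y,\qquad v\in Y.$$
The parameter $\mu$ ranges over a compact set $\mathcal D$, and
$$a(v,w;\mu)=\sum_{q=1}^{Q_a}\Theta^q(\mu)\,a^q(v,w)$$
with continuous functions $\Theta^q$ and bounded bilinear forms $a^q$. We suppress $\mu$ from now on. The form $a$ has norm at most $\gamma_0$, and we are given a lower bound $\alpha\ge\alpha_0>0$ for its coercivity constant. We are also given a bound $\gamma_{\rm sk}\le\gamma_0$ for the norm of its skew-symmetric part, with $\gamma_{\rm sk}=0$ if $a$ is symmetric.

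Let $M,M_D,A,A^\top:Y\to Y'$ be the operators of the $L^2(\Omega)$ product, the $L^2(D)$ product, the form $a$, and its transpose. Given $b_1,\dots,b_m\in L^2(\Omega)$, regarded as functionals, we set
$$Bc=\sum_{i=1}^mc_ib_i\quad(c\in\mathbb R^m),\qquad C_B^2=\sum_{i=1}^m\|b_i\|_{Y'}^2.$$

We take $K$ time steps of length $\tau\le1$. Spatial operators act on sequences one step at a time, and $\langle r,w\rangle=\tau\sum_k\langle r^k,w^k\rangle_{Y',Y}$. On $\mathcal U=(\mathbb R^m)^K$ we use the norms
$$\|v\|_{\mathcal U}=\|v\|_{(2)}=\Big(\tau\sum_{k,i}|v_i^k|^2\Big)^{1/2},\qquad\|v\|_{(1)}=\tau\sum_{k,i}|v_i^k|.$$
For $y,w\in Y^K$, with $y^0=0$ and $\sigma_1,\sigma_2\ge0$, define
$$\ell(y,w)=\sum_{k=1}^K(y^k-y^{k-1},w^k)_{L^2(\Omega)}+\tau\sum_{k=1}^Ka(y^k,w^k),$$
$$o(y,w)=\sigma_1\tau\sum_{k=1}^K(y^k,w^k)_{L^2(D)}+\sigma_2(y^K,w^K)_{L^2(D)},\qquad|y|_o^2=o(y,y).$$

### 1.2. General Problem Statement

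Let $\lambda>0$ and let $\mathcal U_{\rm ad}\subset\mathcal U$ be nonempty, closed, and convex. For data $y_d\in Y^K$, $u_d\in\mathcal U$, and $f,h\in(Y')^K$, the truth problem is
$$\min_{u\in\mathcal U_{\rm ad}}\ \tfrac12|y-y_d|_o^2-\langle h,y\rangle+\tfrac\lambda2\|u-u_d\|_{\mathcal U}^2\quad\text{s.t.}\quad\ell(y,w)=\langle Bu+f,w\rangle\quad\forall w\in Y^K.\tag{P}$$
The problem of [12] is the case $f=h=0$ with box constraints. A nonzero initial state can be absorbed into $f$.

We write $y(u)$ for the state and $j(u)$ for the cost. The adjoint $p(u)$ solves
$$\ell(w,p(u))=o(y_d-y(u),w)+\langle h,w\rangle\quad\forall w\in Y^K,$$
and $\nabla j(u)=\lambda(u-u_d)-B^\top p(u)$. The unique minimizer $u^*$ is characterized by
$$(\nabla j(u^*),u-u^*)_{\mathcal U}\ge0\quad\forall u\in\mathcal U_{\rm ad}.\tag{1.1}$$
Its state, adjoint, and cost are $y^*,p^*,J^*$. The responses $Sv,Zv\in Y^K$ to an input $v\in\mathcal U$ are defined by
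$$\ell(Sv,w)=\langle Bv,w\rangle,\qquad\ell(w,Zv)=o(Sv,w)\qquad\forall w\in Y^K.\tag{1.2}$$
Thus $y(u+v)=y(u)+Sv$ and $p(u+v)=p(u)-Zv$.

### 1.3. Reduced Basis Approximation

Let $Y_N\subset Y$ be any subspace of dimension $N$. Using $Y_N$ as trial and test space in Section 1.2 defines $j_N$, $y_N(u)$, $p_N(u)$, $S_N$, $Z_N$, and the reduced optimal quantities $u_N^*,y_N^*,p_N^*,J_N^*$. We write $e=u^*-u_N^*$.

## 2. A Posteriori Error Estimation

### 2.1. Space-Time Norms

For $s\ge0$ let
$$\|v\|_{Y,s}^2=\|v\|_Y^2+s\|v\|_{L^2(\Omega)}^2,$$
with dual norm $\|\cdot\|_{Y',s}$. Let $\partial$ be the $K\times K$ backward difference matrix, $(\partial c)^k=(c^k-c^{k-1})/\tau$ with $c^0=0$. For $1\le j\le K$ set
$$\theta_j=\frac{(2j-1)\pi}{2K+1},\quad s_j=\frac2\tau\sin\frac{\theta_j}2,\quad\phi_j^k=\frac{2\sin k\theta_j}{\sqrt{\tau(2K+1)}},\quad\psi_j^k=\frac{2\cos(k-\frac12)\theta_j}{\sqrt{\tau(2K+1)}}.$$
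The addition theorems give $\partial\phi_j=s_j\psi_j$ and $\partial^\top\psi_j=s_j\phi_j$. Both families are orthonormal for the product $\tau\sum_kc^kd^k$. For $y=\sum_j\phi_jy_j$ and $w=\sum_j\psi_jw_j$ with $y_j,w_j\in Y$, we define
$$\|y\|_+^2=\sum_j\|y_j\|_{Y,s_j}^2,\qquad\|w\|_-^2=\sum_j\|w_j\|_{Y,s_j}^2.$$
These norms measure one derivative in space and half a derivative in time. The dual norm of $\|\cdot\|_+$ is
$$\|r\|_{+'}^2=\sum_j\Big\|\tau\sum_k\phi_j^kr^k\Big\|_{Y',s_j}^2,\tag{2.1}$$
and $\|\cdot\|_{-'}$ is the same with $\psi_j$. By $\operatorname{dist}_\pm$ we mean the distance to $Y_N^K$ in $\|\cdot\|_\pm$. Finally, we set
$$\beta=\frac{\min(1,\alpha)}{2\sqrt2\,(1+\gamma_{\rm sk}/\alpha)},\qquad\bar\gamma=\max(1,\gamma_0),\qquad c_1=\bar\gamma\Big(1+\frac{\bar\gamma}\beta\Big),$$
$$C_o^2=\sigma_1C_D^2+2\sigma_2\log\big(1+2C_\Omega^2/\tau\big).$$
The following lemma is proved in Appendix A.2.

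**Lemma 2.1.**

(a) *We have $|\ell(y,w)|\le\bar\gamma\|y\|_+\|w\|_-$ and $|y|_o\le C_o\|y\|_+$.*

(b) *Let $W\subset Y$ be a subspace and let $y\in W^K$ solve $\ell(y,w)=\langle r,w\rangle$ for all $w\in W^K$. Then $\beta\|y\|_+\le\|r\|_{-'}$.*

(c) *If $y$ and $y_N$ are the solutions in (b) for $W=Y$ and $W=Y_N$, then*
$$\beta\|y-y_N\|_+\le\|r-\ell(y_N,\cdot)\|_{-'}\le c_1\operatorname{dist}_+(y).$$

*Parts (b) and (c) also hold for the adjoint equation $\ell(w,p)=\langle r,w\rangle$, with the subscripts $+$ and $-$ interchanged.*

### 2.2. Error Bound for the Optimal Control

We need the residuals of the reduced optimum and those of the reduced responses.

**Definition 2.2.** For $v\in\mathcal U$, let
$$r^y=Bu_N^*+f-\ell(y_N^*,\cdot),\qquad r^p=o(y_d-y_N^*,\cdot)+h-\ell(\cdot,p_N^*),$$
$$\rho^y(v)=Bv-\ell(S_Nv,\cdot),\qquad\rho^z(v)=o(S_Nv,\cdot)-\ell(\cdot,Z_Nv).$$
All four functionals vanish on $Y_N^K$. We further set
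$$\Delta^y=\frac{\|r^y\|_{-'}}\beta,\qquad\Delta^p=\frac{\|r^p\|_{+'}+C_o^2\Delta^y}\beta.$$

Let $\tilde e^y=y(u_N^*)-y_N^*$ and $\tilde e^p=p(u_N^*)-p_N^*$. The error in the gradient at $u_N^*$ is
$$g=\nabla j_N(u_N^*)-\nabla j(u_N^*)=B^\top\tilde e^p.$$

**Lemma 2.3.** *We have $\|\tilde e^y\|_+\le\Delta^y$ and $\|\tilde e^p\|_-\le\Delta^p$. Moreover, for all $v\in\mathcal U$,*
$$(g,v)_{\mathcal U}=\langle r^p,Sv\rangle-\langle r^y,Zv\rangle=\langle\rho^y(v),\tilde e^p\rangle-\langle\rho^z(v),\tilde e^y\rangle.\tag{2.2}$$

*Proof.* The errors satisfy
$$\ell(\tilde e^y,\cdot)=r^y,\qquad\ell(\cdot,\tilde e^p)=r^p-o(\tilde e^y,\cdot),$$
so the two bounds follow from Lemma 2.1. Next,
$$(g,v)_{\mathcal U}=\ell(Sv,\tilde e^p)=\langle r^p,Sv\rangle-o(\tilde e^y,Sv),$$
and $o(\tilde e^y,Sv)=\ell(\tilde e^y,Zv)=\langle r^y,Zv\rangle$. This is the first identity. For the second, we use that $r^p$ vanishes on $Y_N^K$ to write
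$$(g,v)_{\mathcal U}=\langle\rho^y(v),\tilde e^p\rangle+\ell(S_Nv,\tilde e^p)=\langle\rho^y(v),\tilde e^p\rangle-o(S_Nv,\tilde e^y).$$
The last term equals $\langle\rho^z(v),\tilde e^y\rangle$, because $\ell(\tilde e^y,Z_Nv)=\langle r^y,Z_Nv\rangle=0$. $\square$

It remains to bound $\rho^y(v)$ and $\rho^z(v)$ for all $v$ at once. For $\theta\in[-\pi,\pi]$ let
$$\omega=\frac{1-e^{-i\theta}}\tau,\qquad d\hat\theta=\frac{d\theta}{2\pi\tau}.$$
We complexify all spaces. Let $G,\tilde G:Y'\to Y_N$ be the Galerkin solution operators of $\omega M+A$ and $\bar\omega M+A^\top$. The corresponding residual operators are
$$\Pi=I-(\omega M+A)G,\qquad\tilde\Pi=I-(\bar\omega M+A^\top)\tilde G.$$
We define three functions of $\theta$:
$$F^y=\Pi B,\qquad F^z=\sigma_1\tilde\Pi M_DGB,\qquad F^0=\tilde\Pi M_D\big(\sigma_2I-\sigma_1e^{-i\theta}GM\big)\big|_{Y_N}.\tag{2.3}$$
For $F\in\{F^y,F^z\}$, with $\mathbf e_i$ the unit vectors of $\mathbb R^m$, let
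$$\|F\|_{(2)}=\max_\theta\max_{|c|=1}\|F(\theta)c\|_{Y',|\omega|},\qquad\|F\|_{(1)}^2=\max_i\int\|F(\theta)\mathbf e_i\|_{Y',|\omega|}^2\,d\hat\theta.$$

The function $F^0$ accounts for the end of the horizon. In a basis of $Y_N$, let $M_N,A_N,B_N$ be the reduced matrices, and put $\Phi=(M_N+\tau A_N)^{-1}M_N$ and $B_0=M_N^{-1}B_N$. Define symmetric $N\times N$ matrices $\Gamma$ and $\Sigma$ by
$$x^\top\Gamma x=|x|_\Gamma^2=\int\|F^0(\theta)x\|_{Y',|\omega|}^2\,d\hat\theta,\qquad\Sigma=\Phi(\Sigma+\tau B_0B_0^\top)\Phi^\top.$$
The equation for $\Sigma$ is uniquely solvable, since coercivity makes $\Phi$ a strict $L^2$ contraction. With
$$t_2=\lambda_{\max}(\Gamma\Sigma)^{1/2},\qquad t_1=\max_{1\le l\le K}\max_i|\Phi^lB_0\mathbf e_i|_\Gamma,$$
our factors are
$$\kappa_\nu^y=\sqrt2\,\|F^y\|_{(\nu)},\qquad\kappa_\nu^z=\sqrt2\,\big(\|F^z\|_{(\nu)}+t_\nu\big),\qquad\nu=1,2.\tag{2.4}$$
They do not depend on $\lambda$, the constraints, or the data. For $\nu=2$ they do not depend on $K$ either. In what follows, a supremum over $K$ is taken with $\tau$ fixed. The next lemma is proved in Appendix A.3.

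**Lemma 2.4.** *For $\nu=1,2$ and all $v\in\mathcal U$,*
$$\|\rho^y(v)\|_{-'}\le\kappa_\nu^y\|v\|_{(\nu)},\qquad\|\rho^z(v)\|_{+'}\le\kappa_\nu^z\|v\|_{(\nu)}.$$
*Conversely,*
$$\kappa_\nu^y\le2\sup_{K,\,v\ne0}\frac{\|\rho^y(v)\|_{-'}}{\|v\|_{(\nu)}},\qquad\kappa_\nu^z\le6\sup_{K,\,v\ne0}\frac{\|\rho^z(v)\|_{+'}}{\|v\|_{(\nu)}}.$$

We now obtain the main error bound.

**Theorem 2.5.** *Let $\eta_\nu=\kappa_\nu^y\Delta^p+\kappa_\nu^z\Delta^y$. For every $\mu\in\mathcal D$, every subspace $Y_N$, and every nonempty closed convex $\mathcal U_{\rm ad}$,*
$$\|u^*-u_N^*\|_{\mathcal U}\le\frac{\eta_2}\lambda.\tag{2.5}$$
*If $\mathcal U_{\rm ad}$ is a box, possibly unbounded, then for all $i$ and $k$,*
$$|u_i^{*,k}-u_{N,i}^{*,k}|\le\frac1\lambda\Big(\eta_1+\frac{C_i\,\eta_2}{2\sqrt\lambda}\Big),\qquad C_i^2=\Big(\frac{\sigma_1C_D^2}{2\alpha}+\sigma_2\Big)\|b_i\|_{L^2(\Omega)}^2.\tag{2.6}$$

*Proof.* Lemmas 2.3 and 2.4 give
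$$|(g,v)_{\mathcal U}|\le\eta_\nu\|v\|_{(\nu)},\qquad v\in\mathcal U,\quad\nu=1,2.\tag{2.7}$$
By (1.1) and its reduced counterpart,
$$(\nabla j(u^*),e)_{\mathcal U}\le0\le(\nabla j_N(u_N^*),e)_{\mathcal U}.\tag{2.8}$$
Hence
$$\lambda\|e\|_{\mathcal U}^2+|Se|_o^2=(\nabla j(u^*)-\nabla j(u_N^*),e)_{\mathcal U}\le(g,e)_{\mathcal U}\le\eta_2\|e\|_{\mathcal U}.$$
This proves (2.5). It also gives $|Se|_o^2\le\eta_2^2/(4\lambda)$.

For a box, $u^*$ and $u_N^*$ are the componentwise projections of $u_d+B^\top p^*/\lambda$ and $u_d+B^\top p_N^*/\lambda$. Let $v$ be the impulse with $v_i^k=1/\tau$ and all other entries zero, so that $\|v\|_{(1)}=1$. Since $p^*-p_N^*=\tilde e^p-Ze$, we obtain
$$\lambda|e_i^k|\le|\langle Bv,p^*-p_N^*\rangle|=|(g,v)_{\mathcal U}-o(Se,Sv)|\le\eta_1+|Se|_o|Sv|_o.$$
From step $k$ on, $Sv$ is the free evolution with initial value $b_i$. Testing its equation with $Sv$ gives
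$$\|(Sv)^K\|_{L^2(\Omega)}^2+2\alpha\tau\sum_l\|(Sv)^l\|_Y^2\le\|b_i\|_{L^2(\Omega)}^2.$$
Thus $|Sv|_o\le C_i$, and (2.6) follows. $\square$

### 2.3. Error Bound for the Cost Functional

Under control constraints, the cost bound in [12] is one-sided and of first order. Value function bounds for constrained problems have since been developed in [1, 14], and the convexity argument below also appears in [14]. Combined with (2.7), it bounds the loss incurred by using $u_N^*$ by the square of a second-order quantity.

**Proposition 2.6.** *Under the assumptions of (2.5),*
$$0\le j(u_N^*)-J^*\le\frac{\eta_2^2}{2\lambda},$$
$$-\|r^p\|_{+'}\Delta^y-\frac{\eta_2^2}{2\lambda}\le J^*-J_N^*\le\|r^p\|_{+'}\Delta^y+\frac{C_o^2}2(\Delta^y)^2.$$

*Proof.* By (2.7) and (2.8), $(\nabla j(u_N^*),e)_{\mathcal U}\ge-\eta_2\|e\|_{\mathcal U}$. Strong convexity then yields
$$J^*\ge j(u_N^*)-\eta_2\|e\|_{\mathcal U}+\tfrac\lambda2\|e\|_{\mathcal U}^2\ge j(u_N^*)-\frac{\eta_2^2}{2\lambda}.$$
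Expanding the square in the cost and using $\ell(\tilde e^y,p_N^*)=0$, we find
$$j(u_N^*)-J_N^*=-\langle r^p,\tilde e^y\rangle+\tfrac12|\tilde e^y|_o^2.$$
The second claim follows from the first and Lemmas 2.1 and 2.3. $\square$

### 2.4. Computational Procedure

As in [12], we assume that $y_d,f,h$ are combinations of a fixed number of spatial terms, with coefficients depending on $k$ and $\mu$. We treat this number and $m$ as constants. We count $O(n^3)$ operations for a dense eigenvalue problem, Stein equation, or matrix logarithm of order $n$, and we disregard rounding errors. The results above remain valid if the residual norms and the factors are replaced by upper bounds.

Every $s$ that occurs lies in $[0,2/\tau]$. We round it down to the nearest *level* $\underline s$ in $\{0\}\cup\{2^lC_\Omega^{-2}:l\ge0\}$. There are $\Lambda=O(\log(2/\tau))$ levels in this interval. Since $\|v\|_{Y,\underline s}^2\le\|v\|_{Y,s}^2\le2\|v\|_{Y,\underline s}^2$, rounding increases dual norms, by a factor of at most $\sqrt2$.

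Let $\zeta_n$ be the basis of $Y_N$ and $A^q$ the operator of $a^q$. Offline, we store for each level the Gram matrix of the functionals $M\zeta_n$, $M_D\zeta_n$, $A^q\zeta_n$, $(A^q)^\top\zeta_n$, $b_i$, and the data terms. Online, we first sum over $q$, which gives $\Lambda$ Gram matrices of order $O(N)$ in $O(\Lambda Q_a^2N^2)$ operations. Then $\Delta^y$ and $\Delta^p$ follow from (2.1) by $O(N)$ fast trigonometric transforms and $2K$ quadratic forms.

For the factors, put $z=e^{i\theta}$. In coordinates,
$$G=\tau z(z-\Phi)^{-1}(M_N+\tau A_N)^{-1},\qquad\tilde G=-\tau\big(z-M_N^{-1}(M_N+\tau A_N^\top)\big)^{-1}M_N^{-1}.$$
Hence the coefficient matrices of the functions (2.3) are real rational functions of $z$. They have realizations of order $O(N)$ and are regular at $0$, at $\infty$, and on the unit circle. Each level corresponds to at most two arcs of the circle.

On an arc, the integrals defining $\Gamma$ and $\|F\|_{(1)}$ have the form $\int C(z-H)^{-1}C'\,dz$, where $H$ has order $O(N)$ and no unimodular eigenvalue. They are given by a matrix logarithm, as for frequency-limited Gramians [6]. In $\|F\|_{(2)}$ we replace the spectral norm by the Frobenius norm, at the price of a factor of at most $\sqrt m$. The squared Frobenius norm is a scalar rational function of degree $O(N)$. Its maximum on an arc is attained at an endpoint or a critical point, and the critical points are found from one eigenvalue problem. Finally, $t_2$ costs $O(N^3)$ and $t_1$ costs $O(KN^2)$.

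We thus obtain numbers between $\eta_\nu$ and $2\sqrt m\,\eta_\nu$ in
$$O\big(\Lambda(Q_a^2N^2+N^3)+KN^2+NK\log K\big)$$
operations, independently of $\mathcal N$.

## 3. Sharpness of the Bounds

### 3.1. Order of the Control Bound

We measure the quality of $Y_N$ by the best approximation errors
$$\varepsilon_N=\operatorname{dist}_+(y^*)+\operatorname{dist}_-(p^*),$$
$$d_\nu^y=\sup_{K,\,v\ne0}\frac{\operatorname{dist}_+(Sv)}{\|v\|_{(\nu)}},\qquad d_\nu^z=\sup_{K,\,v\ne0}\frac{\operatorname{dist}_-(Zv)}{\|v\|_{(\nu)}},\qquad d_\nu=d_\nu^y+d_\nu^z.$$

**Lemma 3.1.** *For $\nu=1,2$,*
$$\kappa_\nu^y\le2c_1d_\nu^y,\qquad\kappa_\nu^z\le6c_1\Big(d_\nu^z+\frac{c_1C_o^2}{\beta^2}\,d_\nu^y\Big).$$

*Proof.* Lemma 2.1(c) gives
$$\beta\|Sv-S_Nv\|_+\le\|\rho^y(v)\|_{-'}\le c_1d_\nu^y\|v\|_{(\nu)}.$$
The functional $\rho^z(v)$ is the Galerkin residual of the adjoint equation with source $o(S_Nv,\cdot)$. The truth solution $z'$ of that equation satisfies
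$$\|z'-Zv\|_-\le\frac{C_o^2}\beta\|Sv-S_Nv\|_+,$$
and $\|\rho^z(v)\|_{+'}\le c_1\operatorname{dist}_-(z')$. Now apply the second half of Lemma 2.4. $\square$

**Theorem 3.2.** *There is a constant $C$, depending only on $\alpha_0,\gamma_0,C_B,C_o$, such that for every $Y_N$ and every nonempty closed convex $\mathcal U_{\rm ad}$,*
$$\frac{\varepsilon_N}{1+Cd_2^2/\lambda}\le\Delta^y+\Delta^p\le C\Big(1+\frac{d_2}\lambda\Big)\varepsilon_N,\tag{3.1}$$
$$\eta_\nu\le C\Big(1+\frac{d_2}\lambda\Big)\,d_\nu\,\varepsilon_N,\qquad\nu=1,2.\tag{3.2}$$

*Proof.* By Lemma 2.1(c), $\|y^*-y_N(u^*)\|_+\le C\varepsilon_N$. Let $p_N'$ be the Galerkin approximation of $p^*$, that is, the reduced adjoint whose source is built from $y^*$. Then $\|p^*-p_N'\|_-\le C\varepsilon_N$, and by parts (a) and (b) of the lemma,
$$\|p_N'-p_N(u^*)\|_-\le\frac{C_o^2}\beta\|y^*-y_N(u^*)\|_+.$$
Strong convexity of $j_N$ and (2.8) now give
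$$\lambda\|e\|_{\mathcal U}^2\le(\nabla j_N(u^*)-\nabla j(u^*),e)_{\mathcal U}=\langle Be,p^*-p_N(u^*)\rangle\le C\varepsilon_N\|e\|_{\mathcal U}.$$
Since $y(u_N^*)=y^*-Se$ and $p(u_N^*)=p^*+Ze$, it follows that
$$\operatorname{dist}_+(y(u_N^*))+\operatorname{dist}_-(p(u_N^*))\le\varepsilon_N+d_2\|e\|_{\mathcal U}\le C(1+d_2/\lambda)\varepsilon_N.$$
By Lemma 2.1(c), $\|r^y\|_{-'}\le c_1\operatorname{dist}_+(y(u_N^*))$. Also, $r^p$ is the Galerkin residual of an adjoint equation whose truth solution is within $C_o^2\Delta^y/\beta$ of $p(u_N^*)$. Therefore
$$\|r^p\|_{+'}\le c_1\big(\operatorname{dist}_-(p(u_N^*))+C_o^2\Delta^y/\beta\big).$$
This proves the upper bound in (3.1).

Lemma 3.1 gives
$$\eta_\nu\le Cd_\nu(\Delta^y+\Delta^p),\tag{3.3}$$
and hence (3.2). Finally, Lemma 2.3 implies $\varepsilon_N\le\Delta^y+\Delta^p+d_2\|e\|_{\mathcal U}$. Inserting (2.5) and (3.3) yields the lower bound in (3.1). $\square$

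Suppose that $\lambda$ is fixed and that $\varepsilon_N,d_1,d_2\le\varepsilon\le1$. Then the bounds (2.5) and (2.6) are $O(\varepsilon^2)$, and the bound for $j(u_N^*)-J^*$ is $O(\varepsilon^4)$.

For comparison, the bound of [12, Proposition 2.5] for unconstrained problems is
$$\Delta^{\rm KG}=\frac{C_B}{\lambda\alpha}\Big(2\tau\sum_k\|r^{p,k}\|_{Y'}^2+\Big(\frac{2C_D^4\sigma_1^2}{\alpha^2}+\frac{\sigma_2^2}2\Big)\tau\sum_k\|r^{y,k}\|_{Y'}^2\Big)^{1/2}.$$
Assume that $C_B$, $C_D$, and $\sigma_1+\sigma_2$ are positive. Since $\|r\|_{\pm'}^2\le\tau\sum_k\|r^k\|_{Y'}^2$, we have $\Delta^y+\Delta^p\le C\lambda\Delta^{\rm KG}$, where $C$ now also depends on $C_D,\sigma_1,\sigma_2$. By (3.1) and (3.3),
$$\Delta^{\rm KG}\ge\frac{\varepsilon_N}{C(\lambda+d_2^2)},\qquad\frac{\eta_2}\lambda\le C\,d_2\,\Delta^{\rm KG}.$$
Thus $\Delta^{\rm KG}$ is never better than first order, and (2.5) gains the factor $d_2$. On coarse spaces $\Delta^{\rm KG}$ may still be smaller because of the constants, in which case one takes the minimum.

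### 3.2. Optimality

The factors (2.4) have the correct size for each individual reduced space. By Definition 2.2, the possible values of $(\Delta^y,\Delta^p)$ satisfy $\beta\Delta^p\ge C_o^2\Delta^y$. Put
$$C_S^2=C_B^2\big(\sigma_1C_D^2/\alpha^2+\sigma_2/\alpha\big).$$

**Theorem 3.3.** *Fix $\mu,\tau,\lambda$, and any subspace $Y_N$. Let $X^y,X^p\ge0$ with $\beta X^p\ge C_o^2X^y$. Then there are a horizon $K$ and sources $f,h$ such that (P), with $y_d=0$, $u_d=0$, and $\mathcal U_{\rm ad}=\mathcal U$, satisfies $\Delta^y\le X^y$, $\Delta^p\le X^p$, and*
$$\|u^*-u_N^*\|_{\mathcal U}\ge c\,\frac{\kappa_2^yX^p+\kappa_2^zX^y}{\lambda+C_S^2}.$$
*The constant $c>0$ depends only on $\alpha_0$ and $\gamma_0$.*

*Proof.* Let $f$ and $h$ vanish on $Y_N^K$. Then $u_N^*$, $y_N^*$, and $p_N^*$ are zero, so $r^y=f$ and $r^p=h$. By (2.2),
$$(g,v)_{\mathcal U}=\langle h,Sv\rangle-\langle f,Zv\rangle.$$

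We consider two choices. First, take $K$ and $v$ with $\|v\|_{\mathcal U}=1$ and $\operatorname{dist}_+(Sv)\ge d_2^y/2$. By duality, there is an $h$ vanishing on $Y_N^K$ with
$$\|h\|_{+'}\le\beta X^p,\qquad\langle h,Sv\rangle=\beta X^p\operatorname{dist}_+(Sv).$$
With $f=0$ this gives $\Delta^y=0$, $\Delta^p\le X^p$, and $\|g\|_{\mathcal U}\ge\beta X^pd_2^y/2$.

Second, take $h=0$ and choose $K$, $v$, and $f$ in the same way for $Zv$, with $\|f\|_{-'}\le\beta X^y$. Then $\Delta^y\le X^y$, $\Delta^p\le C_o^2X^y/\beta\le X^p$, and $\|g\|_{\mathcal U}\ge\beta X^yd_2^z/2$.

On the other hand, Lemma 3.1 and $C_o^2X^y\le\beta X^p$ imply
$$\kappa_2^yX^p+\kappa_2^zX^y\le\big(8c_1+6c_1^2/\beta\big)\max\big(d_2^yX^p,\,d_2^zX^y\big).$$
One of the two choices therefore gives $\|g\|_{\mathcal U}\ge c(\kappa_2^yX^p+\kappa_2^zX^y)$.

Without constraints, $(\lambda+B^\top Z)e=g$. The operator $B^\top Z$ is symmetric, with quadratic form $|Sv|_o^2$. Testing (1.2) with $Sv$ gives
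$$\|(Sv)^K\|_{L^2(\Omega)}^2+\alpha\tau\sum_k\|(Sv)^k\|_Y^2\le C_B^2\|v\|_{\mathcal U}^2/\alpha,$$
so $|Sv|_o\le C_S\|v\|_{\mathcal U}$. Hence $\|g\|_{\mathcal U}\le(\lambda+C_S^2)\|e\|_{\mathcal U}$. $\square$

Consider any error bound that is a nondecreasing function of $\Delta^y$ and $\Delta^p$ and holds for all horizons and sources. It may depend on $Y_N$ and $\mu$ in any way. By Theorem 3.3, it is at least $c\lambda/(\lambda+C_S^2)$ times our bound (2.5). This is a worst-case statement over the data, including $f$ and $h$. It does not assert a bounded effectivity for each individual problem.

### 3.3. Construction of the Reduced Space

The quantities $d_\nu$ do not involve the data or the constraints, so they can be made small once and for all, without solving any control problem. The construction in Appendix A.4 uses local Neumann series, a standard device for parametric equations [2].

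**Proposition 3.4.** *For $0<\varepsilon\le1/2$ there is a space $W_\varepsilon\subset Y$ with*
$$\dim W_\varepsilon\le C\Big(\log\frac1{\varepsilon\tau}\Big)^{2Q_a+4}$$
*such that $d_1,d_2\le\varepsilon$ for every $\mu\in\mathcal D$ and every $Y_N\supset W_\varepsilon$. The constant depends only on $\alpha_0,\gamma_0,C_\Omega,C_D,\sigma_1,\sigma_2,m,Q_a$ and on bounds for $a^q,\Theta^q,b_i$. If $\sigma_2=0$ and only $d_2\le\varepsilon$ is required, then $\tau$ can be omitted from the dimension bound.*

This also lets us assess a control computed on an arbitrary space, such as one from the optimal sampling of [12]. We compare two nested reduced solutions, as in the hierarchical estimator of [8], but need no saturation assumption.

**Corollary 3.5.** *Let $Y_N$ be arbitrary. Let $u_+^*$ be the reduced optimal control for the space $Y_N+W_\varepsilon$, and let $\eta_2^+$ be the quantity $\eta_2$ for that space. Then, with $C$ as in Theorem 3.2,*
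$$\Big|\,\|u^*-u_N^*\|_{\mathcal U}-\|u_+^*-u_N^*\|_{\mathcal U}\Big|\le\frac{\eta_2^+}\lambda\le\frac C\lambda\Big(1+\frac\varepsilon\lambda\Big)\varepsilon\,\varepsilon_N.$$

*Proof.* The left side is at most $\|u^*-u_+^*\|_{\mathcal U}$. Apply (2.5) and (3.2) on the larger space. There $d_2\le\varepsilon$, and the best approximation error of $(y^*,p^*)$ is at most $\varepsilon_N$. $\square$

## 4. Conclusions

For coercive, time-invariant parabolic problems, the control error admits an online bound that is controlled by a product of two best approximation errors. The bound holds under convex control constraints, has a pointwise version for boxes, and is optimal for each reduced space in the sense of Theorem 3.3. We have not tested it numerically. The dimension estimate in Proposition 3.4 is probably far from sharp, and a greedy construction driven by (2.4) remains to be analyzed.

## Appendix A. Proofs

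### A.1. Extension to the Whole Time Axis

For square-summable sequences $(w^k)_{k\in\mathbb Z}$, let $\hat w(\theta)=\tau\sum_kw^ke^{-ik\theta}$. Parseval's identity holds with the measure $d\hat\theta$. The backward difference $\partial_{\mathbb Z}$ has symbol $\omega$, and its transpose has symbol $\bar\omega$. We use the dual pair of norms
$$\|w\|_{\mathbb Z}^2=\int\|\hat w\|_{Y,|\omega|}^2\,d\hat\theta,\qquad\|r\|_{\mathbb Z'}^2=\int\|\hat r\|_{Y',|\omega|}^2\,d\hat\theta.$$

We call $\{1,\dots,K\}$ the *window*. For a sequence $w$ on $\mathbb Z$, let
$$(R_+w)^k=w^k-w^{-k},\qquad1\le k\le K.$$
For a sequence $w$ on the window, let $E_+w$ equal $w^k$ on the window, $w^{2K+1-k}$ for $K<k\le2K$, and zero elsewhere. Let $R_-$ and $E_-$ be the conjugates of $R_+$ and $E_+$ under the reversal $k\mapsto K+1-k$.

Thus $R_+w$ is the restriction of $w$ whenever $w$ vanishes to the left of the window, and $E_+w$ vanishes there. The same holds for $R_-$ and $E_-$ on the right.

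**Lemma A.1.** *We have $\|R_\pm w\|_\pm\le\sqrt2\|w\|_{\mathbb Z}$ and $\|E_\pm w\|_{\mathbb Z}\le\sqrt2\|w\|_\pm$.*

*Proof.* Reversal interchanges $\|\cdot\|_+$ and $\|\cdot\|_-$, so it suffices to treat the sign $+$. For scalar sequences in the $\ell^2$ norm,
$$\|R_+c\|^2\le2\|c\|^2,\qquad\|\partial R_+c\|^2\le2\|\partial_{\mathbb Z}c\|^2,$$
$$\|E_+c\|^2=2\|c\|^2,\qquad\|\partial_{\mathbb Z}E_+c\|^2=2\|\partial c\|^2.$$
The second inequality follows from $(\partial R_+c)^k=(\partial_{\mathbb Z}c)^k+(\partial_{\mathbb Z}c)^{1-k}$. The others are immediate.

Now let $P_1,P_2\ge0$ and $T$ be bounded operators with $\|T\|^2\le2$ and $T^*P_1^2T\le2P_2^2$. Then
$$(T^*P_1T)^2\le2\,T^*P_1^2T\le4P_2^2.$$
The square root is operator monotone [9], so $T^*P_1T\le2P_2$. We apply this to $T=R_+$ and $T=E_+$, with the operators $(\partial^\top\partial)^{1/2}$ and $(\partial_{\mathbb Z}^\top\partial_{\mathbb Z})^{1/2}$ in the appropriate order. Summing over an $L^2$-orthonormal basis of $Y$ bounds the $L^2$ parts of the norms. The $Y$ parts are bounded by $\|T\|^2\le2$. $\square$

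### A.2. Proof of Lemma 2.1

(a) The time derivative contributes $\sum_js_j(y_j,w_j)_{L^2(\Omega)}$ to $\ell(y,w)$, so the bound for $\ell$ follows from the Cauchy–Schwarz inequality.

For the terminal term, $y^K=\sum_j\phi_j^Ky_j$ gives
$$\|y^K\|_{L^2(\Omega)}^2\le\|y\|_+^2\sum_j\frac{(\phi_j^K)^2}{C_\Omega^{-2}+s_j}.$$
With $x_j=\theta_j/\pi$ we have $s_j\ge2x_j/\tau$. The sum is therefore at most
$$\frac4{2K+1}\sum_j\frac1{\tau C_\Omega^{-2}+2x_j}\le4\int_0^1\frac{dx}{\tau C_\Omega^{-2}+2x}=2\log\big(1+2C_\Omega^2/\tau\big).$$
This proves $|y|_o\le C_o\|y\|_+$.

(b) Let $\operatorname{Re}\omega\ge0$, let $x$ be complex, and put $t=|\langle(\omega M+A)x,\bar x\rangle|$. Write $a(x,\bar x)=a'+ia''$, where $a'\ge\alpha\|x\|_Y^2$ and $|a''|\le\gamma_{\rm sk}\|x\|_Y^2$. Taking real parts gives $\alpha\|x\|_Y^2\le t$. Hence
$$\frac{|\omega|\|x\|_{L^2}^2+a'}{\sqrt2}\le\big|\omega\|x\|_{L^2}^2+a'\big|\le t+|a''|\le\Big(1+\frac{\gamma_{\rm sk}}\alpha\Big)t,$$
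which yields
$$2\beta\,\|x\|_{Y,|\omega|}^2\le|\langle(\omega M+A)x,\bar x\rangle|.\tag{A.1}$$

Extend $r$ to $\mathbb Z$ by $\langle\tilde r,w\rangle=\langle r,R_-w\rangle$. Then $\tilde r$ has finite support, equals $r$ on the window, and vanishes for $k\le0$. By Lemma A.1, $\|\tilde r\|_{\mathbb Z'}\le\sqrt2\|r\|_{-'}$.

Let $\tilde y$ be the Galerkin solution in $W$ with source $\tilde r$ that vanishes for $k\le0$. It decays geometrically, and $y=R_+\tilde y$. Applying (A.1) at each frequency gives $2\beta\|\tilde y\|_{\mathbb Z}\le\|\tilde r\|_{\mathbb Z'}$. Thus
$$\|y\|_+\le\sqrt2\,\|\tilde y\|_{\mathbb Z}\le\|r\|_{-'}/\beta.$$

(c) The first inequality is (b) with $W=Y$. For $w\in Y_N^K$, the difference $y_N-w$ is the Galerkin solution with source $\ell(y-w,\cdot)$. By (a) and (b),
$$\|y-y_N\|_+\le(1+\bar\gamma/\beta)\|y-w\|_+.$$
Since the residual is $\ell(y-y_N,\cdot)$, one more use of (a) gives the second inequality.

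The adjoint statements follow by reversing time and replacing $A$ with $A^\top$. $\square$

### A.3. Proof of Lemma 2.4

We translate time so that the window is $\{1-K,\dots,0\}$. An input $v$ for any horizon is then a finitely supported sequence on $k\le0$.

*Step 1: residuals on the whole axis.* Let $y$ be the causal reduced response to $v$ on $\mathbb Z$, so that $\hat y=GB\hat v$. Its residual $\varrho^y$ vanishes to the left of the window, equals $\rho^y(v)$ on the window, and satisfies
$$\hat\varrho^y=F^y\hat v.$$

The sequence $y\mathbf 1_{k\ge1}$ solves the reduced equation with source $\mathbf 1_{k=1}My^0/\tau$. Hence the transform of $y\mathbf 1_{k\le0}$ is $G(B\hat v-e^{-i\theta}My^0)$. The source of the dual problem,
$$q^k=\sigma_1\mathbf 1_{k\le0}M_Dy^k+\sigma_2\mathbf 1_{k=0}M_Dy^0/\tau,$$
therefore has the transform
$$\hat q=\sigma_1M_DGB\hat v+M_D\big(\sigma_2I-\sigma_1e^{-i\theta}GM\big)y^0.$$
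The anticausal reduced solution with source $q$ has the transform $\tilde G\hat q$. It vanishes for $k\ge1$ and equals $Z_Nv$ on the window. Its residual $\varrho^z$ thus vanishes for $k\ge1$, equals $\rho^z(v)$ on the window, and satisfies
$$\hat\varrho^z=\tilde\Pi\hat q=F^z\hat v+F^0y^0.\tag{A.2}$$

*Step 2: norms of the pieces.* For $F\in\{F^y,F^z\}$, the number $\|F\|_{(\nu)}$ is the norm of the convolution with symbol $F$, as a map from $\|\cdot\|_{(\nu)}$ to $\|\cdot\|_{\mathbb Z'}$. For $\nu=2$ this is Parseval's identity. For $\nu=1$ it follows by decomposing $v$ into impulses.

In coordinates,
$$y^0=\tau\sum_{l\ge1}\Phi^lB_0v^{1-l},\qquad\Sigma=\tau\sum_{l\ge1}\Phi^lB_0(\Phi^lB_0)^\top.$$
Hence $t_2$ is the supremum of $|y^0|_\Gamma/\|v\|_{(2)}$ over all finitely supported $v$ on $k\le0$. Likewise, $t_1$ is the supremum of $|y^0|_\Gamma/\|v\|_{(1)}$ over all $v$ supported in the given window.

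*Step 3: upper bounds.* By the support properties in Step 1, every $w$ on the window satisfies
$$\langle\rho^y(v),w\rangle=\langle\varrho^y,E_-w\rangle,\qquad\langle\rho^z(v),w\rangle=\langle\varrho^z,E_+w\rangle.$$
Lemma A.1, (A.2), and Step 2 give the first two inequalities of the lemma.

*Step 4: converse bounds.* Denote the two suprema in the lemma by $\bar\rho^y$ and $\bar\rho^z$. Let $w$ be finitely supported on $\mathbb Z$.

For the state, we translate $v$ and $w$ together and enlarge the window until it contains both supports. Then
$$|\langle\varrho^y,w\rangle|=|\langle\rho^y(v),R_-w\rangle|\le\sqrt2\,\bar\rho^y\|v\|_{(\nu)}\|w\|_{\mathbb Z}.$$
Thus $\|F^y\|_{(\nu)}\le\sqrt2\,\bar\rho^y$, and $\kappa_\nu^y\le2\bar\rho^y$.

For the dual problem, we choose $K$ so large that $v$ and $w$ vanish to the left of the window. Since $\varrho^z$ vanishes to its right, $\langle\varrho^z,w\rangle=\langle\rho^z(v),R_+w\rangle$. Hence
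$$\|\varrho^z\|_{\mathbb Z'}\le\sqrt2\,\bar\rho^z\|v\|_{(\nu)}.\tag{A.3}$$
Now translate $v$ towards $-\infty$. The norm of the convolution term in (A.2) is unchanged, while $y^0\to0$. Therefore $\|F^z\|_{(\nu)}\le\sqrt2\,\bar\rho^z$. The triangle inequality in (A.2), together with (A.3), then gives $t_\nu\le2\sqrt2\,\bar\rho^z$. By (2.4), $\kappa_\nu^z\le6\bar\rho^z$. $\square$

### A.4. Proof of Proposition 3.4

Let $0<\delta\le1/2$. The constants $C$ and $c$ depend only on the quantities listed in the proposition.

*Step 1: one stationary source.* Let $b\in Y'$ satisfy $|\langle b,v\rangle|\le\|v\|_{L^2(\Omega)}$. For $\operatorname{Re}\omega\ge0$ and $\mu\in\mathcal D$, put $x=(\omega M+A)^{-1}b$. By (A.1),
$$\|x\|_{Y,|\omega|}\le C(1+|\omega|)^{-1/2}.$$
So zero approximates $x$ to accuracy $\delta$ when $|\omega|\ge C\delta^{-2}$.

Write $\Theta=(\Theta^q(\mu))_q$. The remaining pairs $(\omega,\Theta)$ can be covered by $O(\log(1/\delta))$ boxes
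$$|\omega-\omega_0|\le c(1+|\omega_0|),\qquad|\Theta-\Theta_0|_\infty\le c,$$
whose centers are themselves such pairs. Indeed, a bounded number of boxes suffices for each dyadic range of $1+|\omega|$.

For small $c$, the norms $\|\cdot\|_{Y,|\omega|}$ are uniformly equivalent on each box. By (A.1), the Neumann series for $x$ about the center then converges with ratio at most $1/2$. Truncating it after $O(\log(1/\delta))$ terms leaves an error of at most $\delta$. The truncated series is a polynomial in $Q_a+1$ variables with coefficients in the complexification of $Y$.

Let $W(b)$ be the span of the real and imaginary parts of these coefficients, over all boxes. Then
$$\dim W(b)\le n:=C(\log(1/\delta))^{Q_a+2}.$$
Let $\tilde W(b)$ be the corresponding space for $A^\top$.

*Step 2: one time-dependent source.* Consider the state with source $(\chi^kb)_k$, where $\chi\in\mathbb R^K$, and write $\|\chi\|^2=\tau\sum_k|\chi^k|^2$. Its causal extension to $\mathbb Z$ has the transform $x\hat\chi$. By Step 1 and Parseval's identity, this extension is within $\delta\|\chi\|$ of a $W(b)$-valued sequence in the norm $\|\cdot\|_{\mathbb Z}$.

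Applying $R_+$ shows that the state is within $\sqrt2\,\delta\|\chi\|$ of $W(b)^K$ in $\|\cdot\|_+$. The same holds for the adjoint equation, with $\tilde W(b)$, $R_-$, and $\|\cdot\|_-$.

*Step 3: the two responses.* Let $W_1=\sum_iW(b_i)$, after normalizing the nonzero $b_i$. By Step 2 and Lemma 2.1,
$$Sv=y'+y'',\qquad y'\in W_1^K,\qquad\|y''\|_+\le C\delta\|v\|_{\mathcal U},\qquad\|y'\|_+\le C\|v\|_{\mathcal U}.$$
Choose an $L^2$-orthonormal basis $(\xi_l)$ of $W_1$ and set
$$W_\varepsilon=W_1+\sum_l\tilde W(M_D\xi_l).$$
Then $\dim W_\varepsilon\le Cn^2$.

Write $y'=\sum_l\chi_l\xi_l$, so that $\sum_l\|\chi_l\|^2\le C\|v\|_{\mathcal U}^2$. The functional $o(y',\cdot)$ is the source
$$\sum_l\big(\sigma_1+\sigma_2\mathbf 1_{k=K}/\tau\big)\chi_l^k\,M_D\xi_l.$$
By Step 2 and the Cauchy–Schwarz inequality, its adjoint solution is within $C\delta\sqrt n\,(1+\sigma_2/\tau)\|v\|_{\mathcal U}$ of $W_\varepsilon^K$. The adjoint solution with source $o(y'',\cdot)$ has norm at most $C_o^2\|y''\|_+/\beta$, and $C_o^2\le C(1+\sigma_2/\tau)$.

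Since $\delta\sqrt n\le C\sqrt\delta$ and $\|v\|_{(2)}\le\tau^{-1/2}\|v\|_{(1)}$, every $Y_N\supset W_\varepsilon$ satisfies
$$d_2\le C\sqrt\delta\,(1+\sigma_2/\tau),\qquad d_1\le\tau^{-1/2}d_2.$$
The choice $\delta=c(\varepsilon\tau)^3$ proves the first assertion. For $\sigma_2=0$, the choice $\delta=c\varepsilon^2$ proves the last one. $\square$
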